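# The Size of Bound Consistent Decompositions of Same and Common

Claude

*Autonomous unpublished manuscript*

## Abstract

Bessiere, Katsirelos, Narodytska, Quimper and Walsh conjectured that their interval counting decomposition achieves bound consistency on SAME, and suggested a similar decomposition of COMMON. We prove the conjecture, and show that it has no analogue for COMMON. We consider decompositions into ternary tables, clauses and 0/1 sums, with domain values counted in the size. For interval domains of at most $w$ values, the worst case size needed for bound consistency on COMMON is $2^{\Theta(w)}$, up to polynomial factors. For $d$ values and polynomially many variables, it lies between $2^{d^{1/2-o(1)}}$ and $2^{d^{2/3+o(1)}}$. The lower bounds need no complexity assumption.

## 1 Introduction

Holes in domains are the usual obstacle to decomposing a counting constraint. Domain consistency on ALL-DIFFERENT has no polynomial size decomposition [Bessiere et al., 2009b], and on NVALUE it is NP-hard. If we ask only for bound consistency, however, ALL-DIFFERENT, GCC and NVALUE can all be decomposed by keeping a count for each interval of values [Bessiere et al., 2009a; 2010].

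Bessiere et al. [2009a] also apply this method to constraints on two sequences. They decompose SAME and conjecture that the result achieves bound consistency. They add that COMMON can be treated similarly, without saying what consistency to expect.

In this paper, we determine how far the method goes on these two constraints. First, the conjecture is true (Theorem 1). Second, bound consistency on COMMON can require a decomposition of size exponential in the width of the domains, whichever tables, clauses and 0/1 sums are used. This bound is optimal up to the constant in the exponent, and is matched by a decomposition achieving domain consistency (Theorem 2). Third, interval counts remain useful when domains are wide. With polynomially many variables, they give a decomposition subexponential in the number of values (Theorems 3 and 4).

The results on COMMON come from one picture. Put the values on a line, with one sequence drawn above it and the other below. The lower bounds draw a computation in the resulting plane. The subexponential upper bound cuts the plane along small separators.

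## 2 Formal Background

Variables $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ have initial domains that are intervals within $[1,d]$. The *width* is the largest size of one of these domains. We write $range(Z)=[min(Z),max(Z)]$.

A *bound support* is a solution of a constraint in which every variable takes a value in its range. A constraint is *bound consistent* (BC) if both bounds of each variable occur in bound supports. It is *range consistent* (RC) if all domain values do. It is *domain consistent* (DC) if all domain values occur in solutions within the domains.

A *decomposition* is a constraint network, possibly with new variables, whose solutions project onto exactly the solutions of the global constraint within the initial domains. It may contain two kinds of constraint:

- A *table* is any relation on at most three variables.
- A *sum* compares the number of true literals over distinct 0/1 variables with a constant or another variable, using $\le$, $=$ or $\ge$. Clauses are a special case.

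Its *size* is the total number of domain values plus the total arity. This covers CNF encodings and all the decompositions of Bessiere et al. [2009a]. Unless stated otherwise, we enforce DC on each table and sum, so the lower bounds also cover weaker propagation.

A decomposition *detects failure* if propagation empties a domain whenever the global constraint has no bound support. Any decomposition achieving BC does so.

A monotone circuit has binary AND and OR gates and constants. Its inputs here are the bits $[v\in dom(Z)]$ for the original variables. The next lemma adapts the correspondence of Bessiere et al. [2009b].

**Lemma 1.**

*(a) A decomposition of size $L$ that detects failure gives a monotone circuit of size $L^{O(1)}$ which, on interval domains, outputs 1 iff there is a solution.*

*(b) A monotone circuit of size $L$ which, on nonempty domains, outputs 1 iff there is a bound support gives an RC decomposition of size polynomial in $L$ and the total domain size.*

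**Proof:** (a) Whether a value has a support in a table is an OR of ANDs of domain bits. For a sum, dynamic programming over partial sums gives a polynomial monotone circuit. Hence one round of propagation has a polynomial monotone circuit. Stack $L$ rounds, then test that every domain is nonempty.

(b) Introduce 0/1 variables $E_{Zv}\Leftrightarrow (Z=v)$. For each $Z$ and $v$, copy the circuit with the inputs for $Z$ fixed to represent $\{v\}$ and the other inputs read from the $E$ variables. Post each gate as a table, and post that $E_{Zv}$ implies the output. A complete assignment extends to these variables iff it is a solution. If $Z=v$ has no bound support, zeros propagate from the inputs to the output, and $v$ is pruned. □

For $0\le l,u\le d$, define
$$S_X(l,u)=|\{i : l<min(X_i),\ max(X_i)\le u\}|,$$
and define $S_Y$ likewise. We use a standard form of Hall's theorem.

**Lemma 2.** *Let $P_0,\dots,P_d$ be integers with $P_0=0$ and $P_d=n$. The $X_i$ can be assigned within their ranges so that, for every $v$, exactly $P_v$ of them are at most $v$ iff*
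$$P_u-P_l\ge S_X(l,u)\qquad\text{for all } l<u. \tag{1}$$

**Proof:** Necessity is clear. Given (1), make $P_v-P_{v-1}\ge0$ copies of each value $v$. The ranges of any set of variables cover a disjoint union of maximal intervals. Adding (1) over these intervals gives Hall's condition. There are $n$ copies, so the matching uses them all. □

## 3 SAME constraint

SAME holds when $m=n$ and every value occurs equally often in the two sequences. The decomposition of Bessiere et al. [2009a] has 0/1 variables $A_{ilu},B_{ilu}$ and counts $N_{lu}\in[0,n]$. For all $i$, all $1\le l\le u\le d$ and all $1\le k<u$, it posts
$$A_{ilu}=1\iff X_i\in[l,u],\qquad B_{ilu}=1\iff Y_i\in[l,u], \tag{2}$$
$$N_{lu}=\sum_i A_{ilu},\qquad N_{lu}=\sum_i B_{ilu}, \tag{3}$$
$$N_{1u}=N_{1k}+N_{(k+1)u}. \tag{4}$$

To support a value $v$, we use the smallest prefix counts before $v$ and the largest ones from $v$ onwards.

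**Theorem 1.** *BC on (2)–(4) achieves BC on SAME. DC on (2), with BC on (3) and (4), achieves RC.*

**Proof:** Consider a fixpoint with no empty domain. By (2) and (3), $N_{1d}=n$, and for $0\le l<u\le d$,
$$min(N_{(l+1)u})\ge \max\{S_X(l,u),S_Y(l,u)\}. \tag{5}$$
Let $a_u=min(N_{1u})$, $b_u=max(N_{1u})$ and $a_0=b_0=0$. The bound supports in (4) for $a_u$, for $b_l$ and for $max(N_{(l+1)u})$ give, respectively,
$$a_u-a_l\ge min(N_{(l+1)u}),\quad b_u-b_l\ge min(N_{(l+1)u}),\quad b_u-a_l\ge max(N_{(l+1)u}). \tag{6}$$
For $l=0$, these hold by definition.

Let $v$ be a bound of $X_q$, or any value of $X_q$ if (2) is DC. Put $P_t=a_t$ for $t<v$ and $P_t=b_t$ for $t\ge v$. By (5) and (6), $P$ satisfies (1) for both sequences.

Now fix $X_q=v$. This changes $S_X(l,u)$ only if $l<v\le u$ and $range(X_q)\not\subseteq[l+1,u]$, and then increases it by one. In this case, consistency of (2) gives $1\in dom(A_{q(l+1)u})$. The bound support for this value in (3) gives $max(N_{(l+1)u})\ge S_X(l,u)+1$. By the last inequality in (6), condition (1) still holds.

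Lemma 2 therefore assigns both sequences with prefix counts $P$ and with $X_q=v$. This is a bound support for SAME. The argument for $Y_q$ is symmetric. □

## 4 COMMON constraint

Call a variable *common* if its value is also taken by a variable of the other sequence. The constraint $\mathrm{COMMON}(N,M,[X_1,\dots,X_n],[Y_1,\dots,Y_m])$ holds when exactly $N$ of the $X_i$ and exactly $M$ of the $Y_j$ are common. Here $N\in[0,n]$ and $M\in[0,m]$. We show in two steps that COMMON can simulate a computation using only interval domains.

### Arcs

An *arc system* has points on a line, paired up by arcs. Each arc, together with its two ends, is *upper* or *lower*. Arcs on the same side do not cross. There are two kinds of restriction:

- A *ban* is a set of one, two or three consecutive points on the same side, or two consecutive points on opposite sides. The latter is a *mixed* ban.
- A *switch* is a point that lies in no ban and is labelled by an input bit. Several switches may have the same label.

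A *legal choice* picks one end of each arc, picks no ban in its entirety, and picks no switch whose bit is 0.

We translate an arc system into COMMON as follows. Create one value for each point, in order. Insert a *spacer* value between the two points of each mixed ban, and immediately after each switch. For an arc $e$ whose ends are the values $a<b$, let $|e|=b-a$. There are three kinds of variable.

- **Selectors.** An upper arc has a $Y$ variable with domain $[a,b]$. A lower arc has an $X$ variable with domain $[a,b]$.
- **Guards.** A ban on one side has a guard whose domain is that ban. Each point of a mixed ban has a guard whose domain is that point and the ban's spacer. A switch has a guard whose domain is the switch and its spacer. Guards of upper points are $X$ variables, and guards of lower points are $Y$ variables.
- **Weights.** Let $K$ be one more than the number of selectors and guards. At each end of an arc $e$, place $K|e|$ variables fixed to that value. They are $X$ variables if $e$ is upper and $Y$ variables if $e$ is lower.

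Let $U$ and $D$ be the sets of upper and lower arcs, and fix
$$N=K\sum_{e\in U}|e|+|D|,\qquad M=K\sum_{e\in D}|e|+|U|. \tag{7}$$
When the bit of a switch is 0, remove the spacer from the domain of its guard. All domains are intervals, both before and after these removals.

**Example 1.** Take four points. An upper arc joins the outer two and a lower arc joins the inner two. Ban the first two points together, and the last two together. The points become the values $1,3,4,6$, with spacers $2$ and $5$.

| | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| selector $Y_1$ | ∗ | ∗ | ∗ | ∗ | ∗ | ∗ |
| selector $X_1$ | | | ∗ | ∗ | | |
| guard $X_2$ | ∗ | ∗ | | | | |
| guard $Y_2$ | | ∗ | ∗ | | | |
| guard $Y_3$ | | | | ∗ | ∗ | |
| guard $X_3$ | | | | | ∗ | ∗ |
| number of $X$ weights | 35 | | | | | 35 |
| number of $Y$ weights | | | 7 | 7 | | |

With $N=36$ and $M=8$, the pair $(Y_1,X_1)$ must be $(1,4)$ or $(6,3)$. One bit is thus passed from one side of the line to the other.

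**Lemma 3.** *This COMMON constraint has a solution iff the arc system has a legal choice.*

**Proof:** Given a legal choice, put each selector on the picked end of its arc. Put each guard on an unpicked point of its domain if there is one, and on its spacer otherwise. By legality this is possible, and no spacer receives two guards. The values used by both sequences are then exactly the picked points, so the counts are those in (7).

Conversely, take a solution. The number of common $X$ weights is a multiple of $K$, and there are fewer than $K$ other $X$ variables. As $|D|<K$, equation (7) implies that

(i) exactly $K\sum_{e\in U}|e|$ of the $X$ weights are common, and

(ii) exactly $|D|$ other $X$ variables are common.

The only $Y$ variables that can take an upper point are the upper selectors. Any upper point strictly inside an upper arc $e$ belongs to a shorter arc, because upper arcs do not cross. Hence the selector of $e$ shares its value with at most $K|e|$ of the $X$ weights, with equality only at an end of $e$. By (i), every upper selector takes an end of its own arc. Symmetrically, so does every lower selector. Pick these ends.

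The $|D|$ lower selectors are now common, so by (ii) no $X$ guard is common. Symmetrically, no $Y$ guard is. Thus no guard takes a picked point. It follows that every ban on one side contains an unpicked point, and that no switch with bit 0 is picked. If both points of a mixed ban were picked, its two guards would both take the spacer and be common. So the choice is legal. □

### Programs

A *program* acts on a list of bits that is empty at the start and at the end. Each step cuts the list into consecutive, possibly empty, groups and applies one instruction from the table below to each group. The cuts and instructions are fixed in advance.

The instruction *test $x$* rejects the run if $z=1$ and $x=0$, where $x$ is an input bit or the constant 0. An input is accepted if some sequence of guesses avoids rejection. A program therefore computes a monotone function. Its *space* is the greatest length of the list, and its *time* is the number of steps.

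| Instruction | Effect | Pattern (used in Lemma 4) |
|---|---|---|
| guess | nothing $\to$ any bit | $\circ-\circ$ |
| keep | $z\to z$ | $z-\circ\qquad \bar z-\circ$ |
| not | $z\to\neg z$ | $z-\triangleleft-\circ\qquad\circ-\triangleright-\bar z$ |
| copy | $z\to z,z$ | $\circ-z-\triangleleft-\circ\qquad\circ-\triangleright-\bar z-\circ$ |
| gate | $y,z\to y\vee\neg z$ | $\circ-y\qquad[\,\bar y\ \ z\ \ \triangleleft\,]-\circ\qquad\circ-\triangleright-\bar z$ |
| drop | $z\to$ nothing | $z\qquad\bar z$ |
| test $x$ | $z\to$ nothing | $z\qquad\bar z$ |

Programs can compute the AND, OR and NAND of adjacent bits. They can also compute XOR: from $y,y,z,z$ form $y,g,g,z$ with $g=\neg(y\wedge z)$, and then $(y\wedge g)\vee(g\wedge z)$. Taking $g=y\oplus z$ instead and forming $y\oplus g,\ g\oplus z$ swaps the two bits. This is the classical planar crossover [McColl, 1981]. Using swaps, a circuit with $t$ inputs and gates can be applied to consecutive bits in space $O(t)$ and time $O(t^2)$. Disjoint groups can be processed in parallel.

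**Lemma 4.** *Let $f$ have a program with space $s$ and time $T$. There is a COMMON constraint with width $O(s)$, $O(sT)$ values, $O(s^3T^2)$ variables and fixed $N,M$ with the following property. Any decomposition of size $L$ that detects failure gives a monotone circuit of size $L^{O(1)}$ for $f$.*

**Proof:** We build an arc system with two *rows* of points for each step. The rows follow one another along the line, and are read alternately from left to right and from right to left.

The $i$th outgoing point of row $j$ is joined to the $i$th incoming point of row $j+1$ by an arc called a *rail*. It is upper if $j$ is odd and lower otherwise. Since reading directions alternate, the rails between two rows are nested. Rails on the same side between different pairs of rows span disjoint intervals. Each bit $z$ is carried by two consecutive rails, named $z$ and $\bar z$ in that order.

The first row of a step is the concatenation of the patterns of its instructions. In a pattern:

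- Letters are incoming points, and each $\circ$ is an outgoing point.
- A dash bans the two points beside it, and brackets ban the three points inside them.
- The points $\triangleleft$ and $\triangleright$ are joined by an arc on the side of the incoming rails. This arc encloses only outgoing points, so it crosses no arc on its side.
- In *test $x$*, the point $z$ is a switch labelled $x$, or a one-point ban if $x$ is the constant 0.

A *gate* has three outgoing rails $a,b,c$, and continues in the second row with the pattern
$$a-\circ-b\qquad c-\circ.$$
Every other instruction continues with one *keep* pattern for each bit it produces.

Say that a rail is *on* if its end in the later row is picked. Thus an incoming point is picked iff its rail is on, and an outgoing point is picked iff its rail is off.

Given a legal choice, we construct by induction a run in which the rail naming the true literal of each bit is on.

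- In *guess*, at least one outgoing rail is on. Guess accordingly.
- In *keep*, each incoming rail that is on forces its successor on.
- In *not*, if $z$ is on, then $\triangleleft$ is unpicked, so $\triangleright$ is picked and the second outgoing rail is on. Symmetrically, $\bar z$ forces the first.
- In *copy*, $z$ likewise forces the first and third outgoing rails, and $\bar z$ forces the second and fourth.
- In *gate*, $y$ forces $a$ and $\bar z$ forces $b$. Either forces the first rail of the result. Together, $\bar y$ and $z$ force $\triangleright$ to be picked, and hence force $c$ and the second rail.
- In *test $x$*, if $z=1$ then the point $z$ is picked, so $x=1$.

This run accepts.

Conversely, given an accepting run, turn on exactly the rails naming true literals. In *not* and *copy*, pick $\triangleright$ iff $z=1$. In *gate*, pick $\triangleright$ iff $y=0$ and $z=1$. Turn $a$ on iff $y=1$, turn $b$ on iff $\triangleleft$ is picked, and turn $c$ on iff $\triangleright$ is picked. Every ban then has an unpicked point, and only switches with bit 1 are picked.

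By Lemma 3, the resulting COMMON constraint has a solution iff $f=1$. Each of its domain bits is a constant or an input of $f$, so Lemma 1(a) gives the circuit.

Rows have $O(s)$ points, and arcs span at most two rows. This gives width $O(s)$, $O(sT)$ values and $K=O(sT)$. Each of the $O(sT)$ points carries $O(Ks)$ weights. □

A program can guess an assignment and test that it satisfies a given formula. The construction therefore also shows that BC on COMMON is NP-hard.

For an unconditional bound, we use a theorem of Alon and Boppana [1987]. For a prime $q$, the function $\mathrm{POLY}(q,c)$ has inputs $x_{ij}$ with $i,j\in\mathbb F_q$. It is 1 iff some polynomial $\varphi$ of degree less than $c$ has $x_{i,\varphi(i)}=1$ for all $i$. For $c\le\frac12\sqrt{q/\ln q}$, its monotone circuits have size $q^{\Omega(c)}$.

**Theorem 2.**

*(a) For every large $w$, there is a COMMON constraint of width at most $w$, with $n,m,d\le w^{O(1)}$ and fixed $N,M$, for which every decomposition that detects failure has size $2^{\Omega(w)}$.*

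*(b) Every COMMON constraint of width at most $w$ has a decomposition of size $8^w(n+m+d)^{O(1)}$ that achieves DC.*

**Proof:** (a) Let $c=\lfloor q^{1/3}\rfloor$. A program for $\mathrm{POLY}(q,c)$ guesses and stores the coefficients of $\varphi$. For each pair $i,j$ in turn, it computes the bit $[\varphi(i)=j]$ by Horner's rule and applies *test $x_{ij}$*. This takes space $O(c\log q)$ and time $q^{O(1)}$.

Lemma 4 gives a constraint of width at most $Cc\log q$, for some constant $C$. Take the largest prime $q$ for which this is at most $w$. Then $q\le w^{O(1)}$, and $c\log q=\Omega(w)$ by Bertrand's postulate. If a decomposition of size $L$ detects failure, then $L^{O(1)}\ge q^{\Omega(c)}=2^{\Omega(w)}$.

(b) Read the $X$ and $Y$ variables with a nondeterministic automaton, in order of their initial minima. Its state holds two counters and describes the window of $w$ values starting at the current minimum. For each value in the window, it stores three bits: a guess whether both sequences use it, whether an $X$ has used it, and whether a $Y$ has used it.

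Reading a variable sets the appropriate bit. It also increments that sequence's counter if the value was guessed to be shared. A guess is checked when its value leaves the window, or at the end.

Post a ternary table for each transition, and one relating the last state to $N$ and $M$. The incidence graph of this network has no cycle, so DC on the tables achieves DC on their conjunction, as in [Beldiceanu et al., 2005]. □

## 5 COMMON constraint with wide domains

If the width is unrestricted, Theorem 2(b) gives size $2^{O(d)}$ times a polynomial. We now bound the true dependence on $d$ from both sides.

The lower bound uses the Harnik–Raz function. Let $p$ be prime and $h=\lceil\sqrt p\rceil$. Given $c\le\kappa\le h$ and a polynomial $\varphi$ over $\mathbb F_p$, put $V_\varphi=\{\varphi(1),\dots,\varphi(\kappa)\}$. The function has inputs $x_j$ for $j\in\mathbb F_p$. It is 1 iff some $\varphi$ of degree less than $c$ has $|V_\varphi|\ge\kappa/2$ and $x_j=1$ for all $j\in V_\varphi$. Cavalar, Kumar and Rossman [2022] prove that, for suitable $c$ and $\kappa$, its monotone circuits have size at least $2^{p^{1/2-o(1)}}$.

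**Theorem 3.** *For every large $d$, there is a COMMON constraint with at most $d$ values, $d^{O(1)}$ variables and fixed $N,M$ for which every decomposition that detects failure has size at least $2^{d^{1/2-o(1)}}$.*

**Proof:** A *layout* distributes $\mathbb F_p$ among $h$ cells, with at most $2h$ elements in each. It *spreads* a set if each cell gets at most $\lambda=\lceil\log_2p\rceil$ elements of that set.

Fix a set of size at most $h$, and distribute the elements of $\mathbb F_p$ independently and uniformly. The result fails to be a layout spreading the set with probability at most $he^{-h/3}+h/\lambda!$. This is below $1/2$ for large $p$. There are at most $2^p$ sets, so some collection of at most $p+1$ layouts spreads them all.

For a layout $\pi$, let $f_\pi$ be the Harnik–Raz function with the added requirement that $\pi$ spreads $V_\varphi$. The original function is the OR of at most $p+1$ such functions. One of them therefore needs monotone size $2^{p^{1/2-o(1)}}$.

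We give a program for this $f_\pi$. Its list consists of $h$ consecutive cells of $\log^{O(1)}p$ bits. In a *round*, every cell applies a circuit of size $\log^{O(1)}p$ and exchanges $O(\log p)$ bits with its neighbours. The circuits may depend on the cell and the round. A round takes $\log^{O(1)}p$ steps. Each of the following phases takes $O(h)$ rounds.

1. The first cell guesses the coefficients of $\varphi$ and streams them along the cells. Each cell $i\le\kappa$ computes $\varphi(i)$ by Horner's rule.
2. Every cell guesses a set of at most $\lambda$ field elements. The values $\varphi(i)$ circulate through all the cells, out along one track and back along another. Using a flag for each value and each guessed element, the program checks that the union of the guessed sets is $V_\varphi$.
3. Every cell runs through the elements $j$ that $\pi$ assigns to it. It applies *test $x_j$* to the bit saying that $j$ is in its set. It then checks that every element of its set has been encountered.
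4. The sizes of the sets are added along the cells, and the total is checked to be at least $\kappa/2$.

Checks use *test 0*. This program computes $f_\pi$ with space and time at most $\sqrt p\,\log^{O(1)}p$. Lemma 4 gives a constraint with at most $p\log^{O(1)}p$ values. Take the largest prime for which this bound is at most $d$, so that $p=d^{1-o(1)}$. □

For the upper bound, we return to prefix counts. Condition (1) links every pair of them. We show that fixing a few well chosen counts makes the essential links planar at a coarse scale.

**Theorem 4.** *Every COMMON constraint with $d\ge2$ has a decomposition achieving RC of size $(n+m+d)^{O(d^{2/3}\log^{1/3}d)}$.*

**Proof:** Form a network on variables $Z_v=(P_v,Q_v,F_v,G_v)$ for $0\le v\le d$. The components count the $X$ variables, the $Y$ variables, the common $X$ variables and the common $Y$ variables with value at most $v$. The constraints are as follows.

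- $Z_0=(0,0,0,0)$, $P_d=n$, $Q_d=m$, $F_d\in range(N)$ and $G_d\in range(M)$.
- With $x=P_v-P_{v-1}$ and $y=Q_v-Q_{v-1}$, the pair $(F_v-F_{v-1},\,G_v-G_{v-1})$ is $(x,y)$ if $x,y>0$, and $(0,0)$ otherwise.
- For $l<u$, we have $P_u-P_l\ge S_X(l,u)$ and $Q_u-Q_l\ge S_Y(l,u)$.

By Lemma 2, this network has a solution iff COMMON has a bound support.

A *$k$-family* is a nonempty set $\mathcal F$ of assignments to at most $k$ of the $Z_v$ with three properties. Each member satisfies the constraints among its variables. The family is closed under restriction. Each member on fewer than $k$ variables extends within $\mathcal F$ to any further variable.

The existence of a $k$-family has a monotone circuit of size $(n+m+d)^{O(k)}$. Indeed, the first property is monotone in the domain bits. In particular, (1) says that at least $n-(P_u-P_l)$ domains have a value outside $[l+1,u]$. Starting from all assignments with this property, we repeatedly delete those lacking a restriction or an extension. Survival in each round is monotone, and the number of rounds is at most the number of assignments.

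Every solution gives a $k$-family. By Lemma 1(b), it remains to show that a $k$-family $\mathcal F$ gives a solution, for some $k=O(d^{2/3}\log^{1/3}d)$.

*Fixing some counts.* Write $S=S_X$. For $l\le e$, the difference $S(l,u)-S(e,u)$ counts the variables with minimum in $[l+1,e]$ and maximum at most $u$. Hence
$$S(l,u)-S(e,u)\ \text{ is nondecreasing in } u. \tag{8}$$

We grow a member $\sigma\in\mathcal F$, starting from the empty assignment. To *probe* $(a,b)$, consider all indices $e\le a$ and all extensions of $\sigma$ to $Z_e$ within $\mathcal F$. If $Z_e$ is already assigned, the extension is $\sigma$ itself. Choose the index and extension maximising $P_e+S(e,b)$. Replace $\sigma$ by this extension, and call $e$ the *winner*. By closure under restriction, every member of $\mathcal F$ that extends the new $\sigma$ and assigns some $Z_l$ with $l\le a$ satisfies
$$P_l+S(l,b)\le P_e+S(e,b). \tag{9}$$

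Split $\{0,\dots,d\}$ into $r$ consecutive blocks of size $O(d/r)$. For each block $J$, with last index $a$, perform a binary search starting from $lo=a-1$ and $hi=d+1$. While $hi-lo>1$, probe $(a,b)$ at the midpoint $b$. Set $lo=b$ if the winner is in $J$, and $hi=b$ otherwise. Let $b_J$ be the final value of $lo$. Then:

- if $b_J\ge a$, a probe $(a,b_J)$ had its winner in $J$;
- if $b_J<d$, a probe $(a,b_J+1)$ had its winner before $J$.

Continue to extend $\sigma$ by doing the same for $Q$ and $S_Y$, with separate thresholds. In total, $\sigma$ assigns $O(r\log d)$ variables.

*Redundant inequalities.* Call a pair $l<u$ *redundant for $X$* if some block $J$, with last index $a\le u$, satisfies either

(i) $l$ is before $J$ and $u\le b_J$, or

(ii) $l\in J$ and $u>b_J$.

Let $Z$ be any complete assignment extending $\sigma$ such that $\sigma\cup\{Z_v\}\in\mathcal F$ for every $v$. We claim that $Z$ satisfies (1) on every redundant pair.

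In case (i), let $e\in J$ be the winner at $b=b_J$. As $l<e$ and $u\le b$, (8) and (9) give
$$S(l,u)-S(e,u)\le S(l,b)-S(e,b)\le P_e-P_l.$$
In case (ii), let $e$ be the winner at $b=b_J+1$. As $e<l$ and $b\le u$, they give
$$S(e,u)-S(l,u)\ge S(e,b)-S(l,b)\ge P_l-P_e.$$
In both cases,
$$P_l+S(l,u)\le P_e+S(e,u)\le P_u.$$
The last inequality is trivial if $e=u$. Otherwise $e<u$, and it holds because $\sigma\cup\{Z_u\}\in\mathcal F$ assigns both $Z_e$ and $Z_u$. This proves the claim. The same definition and argument apply to $Y$.

*Planarity.* Join two distinct blocks by an $X$-edge if they contain the two ends of a pair that is not redundant for $X$. Suppose two $X$-edges cross. Then there are such pairs $(l,u)$ and $(l',u')$ with $l<l'<u<u'$ in four distinct blocks. Let $J$ contain $l'$. The first pair avoids (i), so $u>b_J$. The second avoids (ii), so $u'\le b_J$. This contradicts $u<u'$.

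Draw the $X$-edges above the line and the corresponding $Y$-edges below it, and join consecutive blocks. This graph is planar, so it has treewidth $O(\sqrt r)$ by the separator theorem of Lipton and Tarjan [1979]. Replacing blocks by their indices gives a tree decomposition with bags of size $O(d/\sqrt r)$. Every constraint, other than a redundant inequality, lies within a bag.

*Building a solution.* Let $k$ be at least the size of $\sigma$ plus the largest bag size. Visit the bags from the root. At each bag, keep $\sigma$ and the variables shared with the parent, then extend within $\mathcal F$ to the whole bag. The bags containing any given index form a subtree, so this defines a single assignment $Z$. It satisfies the constraints within bags. It also has $\sigma\cup\{Z_v\}\in\mathcal F$ for all $v$, so it satisfies the redundant inequalities.

Thus $k=O(r\log d+d/\sqrt r)$ suffices. Take $r=\lceil(d/\log_2 d)^{2/3}\rceil$. □

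## 6 Other global constraints

The proof of Theorem 4 uses $F_v$ and $G_v$ only as a state passed between consecutive values. Consider any constraint on two sequences that is recognised by an automaton with $q$ states reading, for $v=1,\dots,d$, the numbers of occurrences of $v$ in each sequence. Replacing $(F_v,G_v)$ by the state gives an RC decomposition of size $(n+m+d+q)^{O(d^{2/3}\log^{1/3}d)}$. For instance, we can count the distinct shared values, or impose any relation between the two occurrence counts of each value.

## 7 Other Related Work

Beldiceanu, Katriel and Thiel [2004] give dedicated propagators for SAME. Theorem 1 shows that the existing arithmetic decomposition already achieves BC. DC on COMMON is NP-hard [Bessiere et al., 2007], and its decomposition into RANGE and ROOTS prunes less than DC [Bessiere et al., 2009c]. We know of no earlier superpolynomial lower bound for BC decompositions of COMMON.

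The use of monotone circuits to bound decompositions is due to Bessiere et al. [2009b]. Their bound for ALL-DIFFERENT becomes $2^{n^{\Omega(1)}}$ with the matching lower bound of Cavalar et al. [2025]. It necessarily uses domains with holes.

Drawing a formula on both sides of a line goes back to Knuth and Raghunathan [1992]. The extension of a $k$-family along a tree decomposition is standard [Dalmau et al., 2002]. Property (8) is a Monge property. Separating a planar structure that depends on the unknown solution is also the idea behind the Voronoi diagram algorithms of Marx and Pilipczuk [2015]. Here the probes supply such a structure within the proof, which allows the circuit to remain monotone.

## 8 Conclusions

Interval counting achieves bound consistency on SAME, as conjectured. On COMMON, no polynomial size decomposition into tables, clauses and 0/1 sums can do so. Measured by domain width, bound consistency on COMMON is in the worst case as expensive to decompose as domain consistency, up to the constant in the exponent.

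Measured by the number of values, the bounds are not tight. With polynomially many variables, the optimal worst case size lies between $2^{d^{1/2-o(1)}}$ and $2^{d^{2/3+o(1)}}$, and the right exponent remains open.
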